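# Lying under the Farsighted Stable Matching (EADA): NP-Completeness and Non-Vanishing Manipulability in Uniformly Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The farsighted stable matching of Wako and Digulescu is the outcome of Kesten's efficiency-adjusted deferred acceptance mechanism (EADA) with full consent. It can reward a boy (proposer) who lies about his preferences. We study one liar who knows all other lists in a one-to-one market with complete strict preferences. (i) Deciding whether he has a profitable lie is NP-complete. (ii) Take uniformly random lists, $n$ girls, and between $(1-\varepsilon)n$ and $O(n)$ boys, for a small constant $\varepsilon>0$. Then a non-vanishing expected fraction of the boys get their second choice when honest, and their first choice if they move the second to the end of the list. (iii) With uniformly random lists and $n$ agents on each side, a randomized polynomial-time algorithm gives the liar, with high probability, his pick of $\Omega(n)$ girls. In that model, for large fixed $K$, almost every boy who would honestly fall outside his top $K$ can lie his way into his top $O(\sqrt K)$.

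## I. INTRODUCTION

No boy can gain by lying to the boy-proposing Gale–Shapley algorithm [3], [4]. Digulescu [1] studied the matching that boys reach when they collude farsightedly, and observed that this protection is then lost. In his Example 2, a boy demotes his second choice and receives his first. He regards such lies as disguised threats and closes by asking what threats can achieve. His earlier paper [2] gives a super-exponential search for good threats, which may miss some.

We consider the threats that take the form of a false list believed by everybody else. We show that profitable ones are NP-hard to find in the worst case. We also show that they do not become rare in large uniformly random markets.

### A. Prior work

The matching of [1] was found earlier by Wako [5]. It coincides with the outcome of Kesten's EADA [6] when all students consent, by the work of Tang and Yu [7] and Bando [8]. Linear-time algorithms appear in [1] and in Faenza and Zhang [9].

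EADA is known to be manipulable [6], but most results on its incentives are reassuring. Truth-telling is an equilibrium under symmetric incomplete information [6]. No manipulation is obvious in the sense of Troyan and Morrill [10]. Dropping one's top choices, or otherwise promoting one's assignment, never helps [11], [12]. Experiments are reported in [13], [14], and the authors of [11] read the evidence of [13] as suggesting that the remaining manipulations are hard to detect. We know of no earlier result on the complexity of detecting them, and of no positive lower bound on their limiting frequency.

For Gale–Shapley, a girl's best lie can be computed in polynomial time [15]. Pini et al. [16] built stable procedures specifically to be NP-hard to manipulate. Under stable mechanisms the fraction of agents who can gain by lying vanishes in random markets with short lists [17], [18] or unequal sides [19]. Such results have been mentioned as reassurance about EADA [9].

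Our proofs borrow several ideas. Algorithm 1 below is a particular schedule of the rotation-and-removal steps of [1], [5], [9]. Following the proposals made to one agent, and treating his acceptances as records, comes from Knuth, Motwani and Pittel [20]. Lemma 5 is a crude form of Pittel's "law of hyperbola" [22]. The intermediate problem in Section IV is modelled on paths with forbidden pairs [24].

### B. Overview of this paper

Section III turns the choice of a list into a sequence of yes-or-no answers given to a stack algorithm. It also shows that some refusals can be turned into acceptances retroactively. Section IV proves NP-completeness (Theorem 1). Section V shows that the phenomenon of Digulescu's example has non-vanishing probability, for equal and for unequal sides (Theorem 2). Section VI uses retroactive acceptances to obtain linearly many attainable girls in balanced random markets (Theorems 3 and 4).

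### C. Motivation

EADA has been considered for school admissions in Flanders [14], and the case for it rests partly on the belief that its manipulability is harmless. Theorem 1 supports that belief in the worst case. Theorems 2–4 show that, for uniformly random lists, neither computational cost nor market size removes the incentive of an informed participant. They do not concern uninformed participants. Their constants are far from optimized and are not estimates for real markets.

## II. PRELIMINARIES

There are $n$ girls and $\nu$ boys. We have $\nu=n$ in Sections IV and VI.

### A. Assumptions

**Assumption 1.** Every agent has a strict list of all agents on the other side.

**Assumption 2.** One boy $\ell$, the *liar*, knows all other lists and may submit any complete list. He cares only about the true rank of his partner. All other agents are *honest*.

### B. Conventions

A boy $b$ *desires* $g$ in a matching $M$ if he prefers $g$ to $M(b)$. The same agents are single in all stable matchings [25]. They are left single and removed first, which leaves two sides of equal size.

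**Definition 1.** A pair $(b,g)$ is *hopeless* if it belongs to a stable matching in which no boy desires $g$. The *farsighted matching* is obtained by repeatedly fixing a hopeless pair and removing it from the instance.

This is Algorithm 1 of [1] and the simplified EADA of [7]. We include the known reason why it is well defined.

**Lemma 1.** *A nonempty instance with equal sides has a hopeless pair, and the order of removals does not affect the result.*

*Proof.* The last proposal of the boy-proposing algorithm forms a hopeless pair. Let $(b,g)$ be hopeless in $M$, and let $M^*$ be the boy-optimal stable matching. The boy $M^*(g)$ likes $g$ at least as much as his partner in $M$, so he is $b$. Nobody desires $g$ in $M^*$ either. Thus $M^*$ witnesses all hopeless pairs, and each remains hopeless when another is removed. Induction finishes the proof. ∎

A girl is *attainable* if some list of $\ell$ makes her his partner in the farsighted matching. In a *random instance*, all lists are independent and uniform. "W.h.p." means with probability tending to 1 as $n\to\infty$.

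## III. THE MATCHING AS SEEN BY THE LIAR

In the following algorithm each girl crosses boys off her list, starting from the top. We write $\mathrm{next}(g)$ for the first boy she has not crossed off. Agents who have not been removed are *present*.

**Algorithm 1.**

1. Run Gale–Shapley with the girls proposing, one proposal at a time, a rejected girl continuing at once. Each girl crosses off every boy she proposes to. Call the result $M$. Remove the single agents, and stop if $\ell$ is one of them. Start a stack containing only $M(\ell)$.
2. Repeat until $\ell$ is removed. Let the stack be $(g_0,\dots,g_z)$, with $g_z$ on top, and let $b=\mathrm{next}(g_z)$. Apply the first case that fits.
   - *Removal.* If $b$ does not exist, pop $g_z$ and remove her together with her partner.
   - *Crossing.* If $b$ is absent or does not desire $g_z$, she crosses him off.
   - *Push.* If $M(b)$ is not on the stack, push $M(b)$.
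   - *Rotation.* Otherwise $M(b)=g_i$ for some $i$. Each of $g_i,\dots,g_z$ becomes the partner of her next boy, crosses him off and leaves the stack. If $i=0$, which means $b=\ell$, start the new stack $(g_z)$.

*Correctness.* Boys' partners only improve, and every step preserves two invariants.

- **(I1)** Each present girl has crossed off an initial segment of her list that contains her partner. No present boy in that segment desires her.
- **(I2)** The girls on the stack are distinct and $g_0=M(\ell)$. For $i<z$, the boy $\mathrm{next}(g_i)$ is $M(g_{i+1})$, and he desires $g_i$.

By (I1), $M$ is stable among the present agents and every removed pair is hopeless. By Lemma 1, $\ell$ leaves with his farsighted partner. Continuing with another present boy in the role of $\ell$, and so on, computes the whole farsighted matching.

*Complexity analysis.* A girl who leaves the stack is removed or crosses off a name. There are therefore $O(n\nu)$ steps.

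A girl *meets* a boy when she proposes to him in Step 1 or first examines him in Step 2. A meeting with $\ell$ is an *offer*, which he *accepts* or *refuses*. Each girl makes at most one offer, and the first offer he receives is always accepted. A *run* is an execution in which the later offers are answered arbitrarily.

**Lemma 2.** *Every run is the execution for some list of $\ell$. A girl is attainable if and only if she makes an offer in some run, and a list that obtains her can be read from that run.*

*Proof.* List the accepted girls in reverse order of acceptance, followed by all the others. This reproduces the answers, and the list of $\ell$ is consulted nowhere else. If $g$ makes an offer, he keeps her by accepting it and refusing all later offers. Conversely, his final partner made him an offer. ∎

**Definition 2.** A girl $g_j$ on the stack, $j\ge1$, is an *anchor* if her offer was refused in Step 2 and she has been on the stack ever since. To *cut* at $g_j$ is to do the following. Each of $g_0,\dots,g_{j-1}$ becomes the partner of her next boy, crosses him off and leaves the stack. The girl $g_j$ becomes the partner of $\ell$. The stack becomes $(g_j,\dots,g_z)$.

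**Lemma 3.** *A cut turns a state of a run into a state of another run with the same offers. Anchors above the cut remain anchors in that run.*

*Proof.* Change the answer to $g_j$ into an acceptance, and compare the two runs from that moment on.

In the original run $g_j$ has stayed on the stack. Hence no rotation or removal has involved $g_0,\dots,g_j$, and all later offers were refused. Also, every examination of a partner of $g_1,\dots,g_j$ ended in a crossing, since otherwise a rotation would have involved $g_j$.

In the changed run those boys have better partners, so these examinations again end in crossings. Every other honest boy has the same partner in both runs. By induction the runs take the same steps, and their states differ exactly by the cut. ∎

## IV. FINDING A PROFITABLE LIE IS NP-COMPLETE

**Theorem 1.** *Deciding whether a given boy has a list that gives him a strictly better farsighted partner than his true list is NP-complete. Moreover, for every fixed $\varepsilon>0$, it is NP-hard to distinguish these two cases:*

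- *some list gives him his first choice;*
- *every list gives him a partner of true rank greater than $n-n^\varepsilon$.*

*Both statements hold even if every other boy has one of his top three girls in every stable matching.*

*Proof.* A list is a certificate, so the problem is in NP.

**An intermediate problem.** We are given an acyclic digraph $D$ with a source $s$, a sink $f$ and at least one $s$–$f$ path. We are also given disjoint pairs $\{v_i^0,v_i^1\}$, $1\le i\le k$, of other vertices. The question is whether deleting one vertex from each pair can destroy all $s$–$f$ paths.

To see that this is NP-hard, take a CNF formula in which every variable occurs with both signs. For every two complementary literal occurrences $o,o'$, create a pair $\{v_{o,o'},v_{o',o}\}$. The *block* of $o$ consists of all vertices $v_{o,o'}$ in parallel. Join the blocks of each clause in series, and join the clauses in parallel between $s$ and $f$.

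Given a satisfying assignment, deleting the blocks of the true occurrences removes one vertex per pair and cuts every clause. Conversely, a successful deletion removes a whole block in each clause. No two of these blocks belong to complementary occurrences, so their literals can all be made true.

Each paired vertex has in-degree 1. By inserting binary trees we may assume that all in-degrees are at most 2.

**The instance.** The girls are the vertices of $D$, a target $t$, girls $r_1,\dots,r_{k+1}$, girls $p_i,q_i,h_i,w_i^0,w_i^1$ for $i\le k$, and $d$ dummies. Each girl $g$ ranks her own boy $\bar g$ first. The liar is $\ell=\bar r_1$.

| Girl $g$ | Her list after $\bar g$ | Girls that $\bar g$ ranks above $g$, in order |
|---|---|---|
| $r_i$, $i\le k$ | $\bar p_i,\ \bar v_i^0$ | $w_{i-1}^0,\ w_{i-1}^1$ (for $i>1$) |
| $p_i$ | $\bar q_i$ | $r_i$ |
| $q_i$ | $\bar h_i$ | $h_i,\ p_i$ |
| $h_i$ | $\ell,\ \bar q_i,\ \bar v_i^1$ | $q_i$ |
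| $v_i^0$ | $\bar w_i^0$, boys of her out-neighbours | $r_i$, her in-neighbour |
| $v_i^1$ | $\bar w_i^1$, boys of her out-neighbours | $h_i$, her in-neighbour |
| $w_i^e$ | $\bar r_{i+1}$ | $v_i^e$ |
| $r_{k+1}$ | $\ell,\ \bar t$ | $w_k^0,\ w_k^1$ |
| $t$ | $\bar s,\ \ell$ | $r_{k+1},\ f$ |
| $s$ | boys of her out-neighbours | $t$ |
| $f$ | $\bar t$ | her in-neighbours |
| other vertices | boys of her out-neighbours | her in-neighbours |
| dummies | none | none |

Complete the lists arbitrarily, except that a girl who has not listed $\ell$ ranks him last. The true list of $\ell$ is $t$, then the dummies, then $r_1$, then the rest.

Whatever he submits, Step 1 matches every $g$ with $\bar g$. This is the boy-pessimal stable matching, which gives the claim about the top three girls. An honest boy can afterwards desire only the girls shown in the table. In particular, dummies are never pushed and are not attainable.

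If $\ell$ accepts a girl who ranks him last, he is removed with her at once. In deciding whether $t$ is attainable, we may therefore assume that he refuses all such offers. The honest run refuses them too.

**The choices.** When $r_i$ first reaches the top, for $i\le k$, the algorithm pushes $p_i,q_i,h_i$, and $h_i$ makes an offer.

- If it is refused, $h_i$ meets $\bar q_i$, and a rotation exchanges the partners of $q_i$ and $h_i$. Now $\bar q_i$ does not desire $p_i$, who is removed with $\bar p_i$. Then $r_i$ pushes $v_i^0$. Put $e_i=0$.
- If it is accepted, the whole stack rotates, $\bar q_i$ receives $p_i$, and the stack becomes $(h_i)$. Now $h_i$ meets $\bar q_i$ and pushes $p_i$, who is removed with $\bar q_i$. Then $h_i$ pushes $v_i^1$. Put $e_i=1$.

In both cases $w_i^{e_i}$ and $r_{i+1}$ are pushed next. Call the vertices $v_i^{e_i}$ *used*. Finally $r_{k+1}$ makes an offer, and after either answer $t$ and $s$ are pushed. Consider the state at this moment. For each $i$, one of two cases holds.

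- **(α)** No offer has been accepted since $v_i^{e_i}$ was pushed. Then $v_i^{e_i},w_i^{e_i},r_{i+1}$ are on the stack and have their own boys.
- **(β)** Some offer has been accepted since then. Then $\bar v_i^{e_i}$ and $\bar w_i^{e_i}$ have their first choices, and $\bar r_{i+1}$ has $w_i^{e_i}$, who is off the stack.

The unused vertices, the girls $w_i^{1-e_i}$ and $t$ still have their own boys.

Draw an *arrow* $g\to g'$ when the partner of $g'$ is honest and desires $g$. Let $S$ be the stack without $s$. Let $U$ consist of the unused vertices and the girls $w_i^e$ off the stack. The arrows starting in $U$ are:

- the arcs of $D$ from unused vertices, except those entering a used vertex in case (β);
- $f\to t$ and the arrows $v_i^{1-e_i}\to w_i^{1-e_i}$;
- $w_i^{1-e_i}\to r_{i+1}$ in case (α), and possibly $w_i^{1-e_i}\to w_i^{e_i}$ in case (β).

They all end in $U\cup S$, and $U$ contains no cycle of arrows. Until the next rotation, arrows change only by the removal of girls. During that period, as long as $s$ is present, the girls above $t$ on the stack lie in $U$ and are reachable from $s$.

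**If a path of arrows leads from $s$ to $S$, then $t$ never makes an offer.** By (I1), a girl with an arrow to a present girl cannot be removed. Before the next rotation, no girl of $S$ can be removed while $s$ is present. So no girl on the path can be the first of them to be removed, and a rotation must occur while $s$ is on the stack.

That rotation is an acceptance or follows a cycle of arrows. In either case it is not confined to $U$, so it includes $t$. Then $t$ leaves the stack as the partner of $\bar s$. He ranks her first, so she is never pushed again.

**If there is no such path, then $t$ is attainable.** Let $\ell$ refuse all offers made while $s$ is on the stack. No rotation occurs, so $s$ is eventually removed with $\bar s$. Then $t$ makes an offer, and Lemma 2 applies.

**Conclusion of the proof.** If some $s$–$f$ path of $D$ avoids the used vertices, it extends to a path of arrows ending at $t$. If none does and $\ell$ accepts $r_{k+1}$, then (β) holds for all $i$ and $S$ is unreachable from $s$. The liar chooses the $e_i$ freely. Hence $t$ is attainable exactly when the intermediate problem has answer yes.

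In the honest run, (α) holds for all $i$. Follow any $s$–$f$ path of $D$ to its first used vertex, or on to $t$ if it has none. This is a path of arrows into $S$, so the honest partner is $r_1$, of rank $d+2$. The only better girl who can be attainable is $t$. Taking $d$ to be a sufficiently large power of the number of other girls gives $d+2>n-n^\varepsilon$. ∎

The construction also shows that lies may have to be long. Let $D$ consist of $k$ parallel paths $s\to v_i^1\to f$, with the $v_i^0$ isolated, and take $d=0$. Every profitable list must rank $h_k,\dots,h_1$ in this order. If the true list has the opposite order, the liar must move $\Omega(n)$ girls.

## V. A SIMPLE LIE PAYS WITH NON-VANISHING PROBABILITY

**Theorem 2.** *For every $\Gamma\ge1$ there are $\varepsilon,\eta>0$ with the following property. In a random instance with $n$ girls and $\nu$ boys, where $(1-\varepsilon)n\le\nu\le\Gamma n$ and $n$ is large, a given boy satisfies both conditions below with probability at least $\eta$:*

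- *his true list gives him his second choice;*
- *moving that girl to the end of the list gives him his first choice.*

We expose the honest run gradually. Each girl's list is revealed one name at a time. The $j$-th girl to meet a boy $b$ receives from him an independent uniform score $U_{b,j}\in[0,1]$, lower being better. Girls who never meet him take the remaining scores. Write $y_b$ for the score of his current partner.

For $\ell$ we reveal only his answers. Let $\pi_j$ be the rank of $U_{\ell,j}$ among his $n$ scores. Then $\pi$ is a uniform permutation independent of the other lists. He accepts the $j$-th offer exactly when $\pi_j$ is a *record*, meaning smaller than all earlier entries. Records occur independently, with probabilities $1/j$, and the run depends on $\pi$ only through them.

Let $N$ be the total number of offers and $R$ the rank of his final partner, with $R=\infty$ if he is single. Given $N$, the set $\{\pi_1,\dots,\pi_N\}$ is a uniform $N$-subset. Hence

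$$\Pr(R>K\mid N)=\binom{n-K}{N}\Big/\binom nN\ \ge\ 1-\frac{KN}{n}.\tag{1}$$

**Lemma 4.** *Fix $\delta\in(0,1/4]$ and $\Gamma\ge 1$, and let $\nu\le\Gamma n$, $m=\lceil\delta n\rceil$ and $\rho=e^{-14\Gamma/\delta}$. The following holds outside an event of probability $o(1)$ that is decided at the $m$-th offer. If there is an $m$-th offer, every boy has been met by then. After each later offer and its answer, with conditional probability at least $\rho$, no present boy remaining on that girl's list desires her.*

*Proof.* Fix an honest boy $b$. When a girl first meets one of $\ell$ and $b$, the two are equally likely. At least $m$ such fair coins have been tossed by the $m$-th offer. With probability $1-e^{-\Omega(n)}$, at least $m/3$ of the first $m$ select $b$. So w.h.p. every honest boy has met at least $m/3$ girls by then.

By (I2), at most one girl has met a given present honest boy without crossing him off. By (I1), $y_b$ is therefore at most the second smallest of $U_{b,1},\dots,U_{b,\lceil m/3\rceil}$. The same bound holds during Step 1. These order statistics are independent, with means at most $6/m$ and variances $O(m^{-2})$. So w.h.p. the present honest boys satisfy $\sum y_b\le7\Gamma/\delta$ and $\max y_b\le1/2$ at the $m$-th offer. These inequalities then persist.

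The scores that a girl will receive from unmet boys are fresh. None of these boys desires her with probability at least $\prod(1-y_b)\ge e^{-2\sum y_b}\ge\rho$. ∎

*Proof of Theorem 2.* We will have $\varepsilon\le1/2$, so at least $n/2$ pairs are present after Step 1.

**Long runs have positive probability.** Continue Algorithm 1 beyond the removal of $\ell$, if necessary, until $\lfloor n/4\rfloor$ pairs have been removed. At least $n/4$ boys remain, and each has met at least $\lfloor n/4\rfloor$ girls. As in Lemma 4, each has a partner at least as good as the second best of the first $\lfloor n/4\rfloor$ girls he met.

Choose $K=K(\Gamma)$ so that, for large $n$, a uniform $\lfloor n/4\rfloor$-subset of a list contains fewer than two of its top $K$ entries with probability at most $1/(8\Gamma)$. The expected number of boys with final rank at most $K$ is then at least $n/4-n/8$. By symmetry, $\Pr(R\le K)\ge1/(8\Gamma)$. By (1),

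$$\Pr\Big(N\ge\frac{n}{16\Gamma K}\Big)\ge\frac1{16\Gamma}.$$

Apply Lemma 4 with $\delta=1/(64\Gamma K)$, and put $\varepsilon=\rho\delta/8$. For large $n$ we have $\Pr(N\ge3m)\ge1/(16\Gamma)$.

**Long runs contain many traps.** Call an offer a *trap* if it is refused and no present boy remaining on the girl's list desires her. This is decided before the next offer. Outside the exceptional event of Lemma 4, each of the offers $m+1,\dots,2m$ that occurs is a trap with conditional probability at least $\rho/2$. So with probability at least $1/(16\Gamma)-o(1)$, we have $N\ge3m$ and at least $\rho m/4$ of these offers are traps.

A trap in Step 1 leaves its girl single, so there are at most $\varepsilon n\le\rho m/8$ such traps. For $k<k'$, let $A_{k,k'}$ be the event that the $k$-th offer is a trap in Step 2 and $N\ge k'$. We have shown that

$$\sum_{k<k'}\Pr(A_{k,k'})=\Omega(n^2).\tag{2}$$

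**Placing the first and last choices.** The event $A_{k,k'}$ depends on $\pi$ only through the records before position $k'$, and it requires a non-record at $k$. Condition on $\pi_k=n$ and $\pi_{k'}=1$. The record indicators before $k'$ remain independent. Their probabilities become $1/j$ for $j<k$, zero for $j=k$, and $1/(j-1)$ for $k<j<k'$. The probability of any pattern with a non-record at $k$ is thus multiplied by at least

$$\frac1{1-1/k}\prod_{k<j<k'}\frac{1-1/(j-1)}{1-1/j}=\frac{1}{1-1/(k'-1)}\ge1.$$

Hence $\Pr(A_{k,k'},\,\pi_k=n,\,\pi_{k'}=1)\ge\Pr(A_{k,k'})/n^2$. These events are disjoint. By (2), with probability bounded away from zero, the last girl $h$ on his list $L$ makes a trap offer in Step 2, and the first girl $t$ makes an offer later. In that case $L$ obtains $t$.

**Switching the lists.** Let $L^+$ be $L$ with $h$ moved to second place. The runs of $L$ and $L^+$ agree until the offer of $h$. Under $L^+$ he accepts it, because $t$ has not yet made hers. The resulting rotation only improves the boys' partners, so still nobody remaining on the list of $h$ desires her. She is removed with $\ell$.

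Thus $L^+$ obtains its second entry, and moving that entry to the end obtains its first. The map $L\mapsto L^+$ is a bijection, so $L^+$ is uniform and independent of the other lists. Regarding $L^+$ as the true list proves the theorem. ∎

## VI. A LIAR CAN CHOOSE AMONG LINEARLY MANY GIRLS

An honest boy can be removed early because he accepts a trap, or because the stack above his partner collapses. Cuts allow a liar to avoid both dangers.

**Theorem 3.** *Let $c=1/20000$. There is a randomized polynomial-time algorithm which, given the lists of everybody except $\ell$ in a random instance with $\nu=n$, outputs w.h.p. at least $cn$ attainable girls and a list that obtains each of them.*

Generate the instance from independent uniform scores in $[0,1]$, lower being better. Girl $g$ gives boy $b$ the score $x_{bg}$, and he gives her $u_{bg}$. The scores $u_{\ell g}$ define an auxiliary list, independent of his true list. The algorithm samples scores consistent with its input, to polynomially many bits. Put $y_b=u_{bM(b)}$, $\lambda=\ln n$ and $\Lambda=\lceil\lambda^8\rceil$.

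We use two published facts about random $n\times n$ instances. The expected number of stable matchings is $O(n\ln n)$ [21]. The expected number of Gale–Shapley proposals is $O(n\ln n)$ [23].

### A. Properties of the scores

For a perfect matching, let $X$ and $Y$ be the sums of its $x$-scores and its $u$-scores.

**Lemma 5.** *W.h.p. all of the following hold.*

1. *Whenever $\alpha\beta\le1/(40n)$, at most $n/10$ pairs have $x_{bg}\le\alpha$ and $u_{bg}\le\beta$. Consequently every perfect matching has $XY>n/640$.*
2. *For each girl $g$, at most $n/10$ boys have $\min(x_{bg},u_{bg})\le1/40$.*
3. *In every stable matching with $Y\ge\lambda^2+1$, each girl $g$ is desired by a boy with $x_{bg}<\lambda^2/(Y-1)$. In every stable matching with $X\ge\lambda^2+1$, each boy has $y_b<\lambda^2/(X-1)$.*

*Proof.* (1) Within the unit square, each such rectangle lies in one of $O(\log n)$ rectangles $[0,2^{-j}]\times[0,2^j/(20n)]$. Each of these contains at most $n/20$ pairs in expectation, and Chernoff's bound applies. At least half of the pairs of a perfect matching have $x\le4X/n$ and $u\le4Y/n$. Hence $16XY/n^2>1/(40n)$.

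(2) This is Chernoff's bound and a union bound.

(3) Fix a boy and a girl $g$. Consider a stable matching of the instance without them, whose $u$-scores sum to $Y'\ge\lambda^2$. The scores involving $g$ are independent of that instance. So the probability that none of its boys both desires $g$ and has $x_{bg}<\lambda^2/Y'$ is at most $e^{-\lambda^2}$. By [21], the expected total number of failures is $O(n^3\lambda e^{-\lambda^2})=o(1)$.

Deleting $g$ and her partner from a stable matching leaves a stable matching with $Y'\ge Y-1$, which gives the first statement. Symmetrically, for each boy $b$ some girl $g$ with $u_{bg}<\lambda^2/(X-1)$ prefers $b$ to her partner. Stability gives the second statement. ∎

### B. A clock and the opening

Give each girl a *position* $a_g$, initially 0. When she looks for the next boy to meet, her position grows at unit speed. She meets $b$ at position $x_{bg}$, and her removal takes place at position 1. Everything else is instantaneous. The elapsed time is thus $\sigma=\sum_g a_g$, removed girls included.

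A *hit* is a meeting with a present honest boy who is single or desires the girl. In Step 2, each hit causes at most one push, and every push is caused by a hit at the same instant. A *collision* is a hit on a boy whose partner is on the stack.

In this section we reveal the scores of a pair only at a hit or an offer. This determines the run. Given the history, unrevealed pairs are independent. For honest $b$, the pair $(x_{bg},u_{bg})$ is uniform outside the set $Z_{bg}$ of points that would already have produced a hit. For $\ell$, we know only that $x_{\ell g}>a_g$. Hence a moving girl $g$:

- hits a present honest boy $b$, whom she has not yet hit, at rate $y_b/(1-|Z_{bg}|)$ during Step 2;
- makes her offer, if she has not yet made it, at rate $1/(1-a_g)\ge1$.

Each girl moves for at most one unit of time after her offer. Comparison with a Poisson variable of mean $2j$ gives

$$\Pr(\text{the run reaches time }3j\text{ with fewer than }j\text{ offers})\le e^{-\Omega(j)}.\tag{3}$$

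We never condition on Lemma 5. Each rate bound below follows from a condition on the revealed history. We apply the bound until that condition first fails, and use Lemma 5 to show that w.h.p. it does not fail.

Let $m=\lceil n/\lambda^3\rceil$. The liar answers the first $m-1$ offers according to his auxiliary list and accepts the $m$-th. Let $\sigma_1$ be the time of that offer.

**Lemma 6.** *W.h.p. this offer occurs in Step 2 and $\sigma_1\le3m$. At that time all positions are at most $1/40$, and every honest boy has $y_b\le\Lambda/(2n)$.*

*Proof.* Consider the run that follows the auxiliary list throughout. Given the lists, a girl's $j$-th score has mean $j/(n+1)$. By [23], Step 1 has expected duration $O(\lambda)$, so w.h.p. it ends before time $m/3$.

From then until the first removal, $M$ is stable in the whole instance and $X\le\sigma$. For $\sigma\le3m$, Lemma 5(1) gives $Y=\Omega(\lambda^3)$. By (I1) and Lemma 5(3),

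$$a_g\le\lambda^2/(Y-1)=O(1/\lambda)\quad\text{for all }g.\tag{4}$$

So no removal occurs by time $3m$, and offers have rate at most 2 until then. Together with (3), this gives $m/3\le\sigma_1\le3m$ w.h.p.

Summing (4) just before the acceptance gives $m/3\le n\lambda^2/(Y-1)$, so $Y=O(\lambda^5)$. By Lemma 5(1), $X=\Omega(n/\lambda^5)$. By Lemma 5(3), $y_b=O(\lambda^7/n)$. ∎

### C. The strategy

The *load* of a girl on the stack is the sum of $1-a_g$ over her and all girls above her. A girl is removed only when her load reaches 0. Let $\Phi$ be the load of the liar's partner. Put $V=\Lambda^4$ and $H=\Lambda^6$.

**Algorithm 2.** After time $\sigma_1$, refuse each offer when it is made, and apply two rules.

1. Whenever an anchor has load at least $H$, cut at the highest such anchor.
2. At a collision with the partner of $g_i$, look for an anchor $g_j$ with $j\ge i$ and load greater than $\Lambda$. If there is one, cut at her before executing the step. The boy's new partner is then off the stack, so no rotation occurs. If there is none, execute the rotation.

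Output the girls who have made offers.

*Correctness and complexity.* By Lemma 3, every state reached belongs to a run with the same offers. Lemma 2 provides the lists. There are $O(n^2)$ steps, each taking polynomial time.

*Proof of Theorem 3.* Assume the conclusions of Lemma 6, which are determined by the history at time $\sigma_1$. Stop at the first time $T$ at which one of the following happens:

- there have been $\lceil cn\rceil$ offers;
- the time is $3\lceil cn\rceil$;
- the stack has more than $7\Lambda^7$ girls;
- $\ell$ is removed.

By (3), it suffices to exclude the last two causes w.h.p.

**Rates.** The $y_b$ only decrease. So each $Z_{bg}$, and the score pair of each past hit, lies in $\{\min(x,u)\le1/40\}$. The rate of hitting a present honest boy for the first time is therefore between $y_b$ and $2y_b$. Before $T$, hits have total rate at most $\Lambda$, and collisions have rate at most $r=7\Lambda^8/n$.

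Call a hit *good* if the boy's partner is off the stack, has position at most $1/4$ and has not made an offer. A good hit pushes her and raises each existing load by more than $1/2$.

At time $\sigma<T$, put $\alpha=10\sigma/n<1/4$. Exclude four groups of girls, each of size at most $n/10$:

- those with position above $\alpha$, which includes the removed girls;
- the others whose partner has $y_b\le1/(400\sigma)$, by Lemma 5(1);
- those who have made an offer or are on the stack;
- those whose partner the moving girl has already hit, by Lemma 5(2).

At least $n/2$ girls remain. So good hits have rate at least $n/(800\sigma)\ge8$. By thinning, select from them a Poisson process $\Pi$ of rate 8, and continue it independently after $T$.

**Four likely events.** The following hold w.h.p. within $[\sigma_1,T]$.

**(E1)** *Every interval of length $d\ge\Lambda$ contains at least $4d$ points of $\Pi$ and at most $2\Lambda d$ hits.*

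Apply Poisson tail bounds to the $O(n^2)$ intervals whose endpoints are at integer distance from $\sigma_1$. Each fails with probability $e^{-\Omega(\Lambda)}$, and the slack in the constants absorbs the rounding.

**(E2)** *No collision occurs within time $3H$ of $\sigma_1$ or of another collision.*

The failure probability is at most $(1+nr)\cdot3Hr=O(\Lambda^{22}/n)$.

**(E3)** *For every $d\le\Lambda$, there are more than $2d-1$ good hits in $(\sigma_1,\sigma_1+d]$.*

During this period the rate of good hits is $\Omega(\lambda^3)$. A Poisson process whose rate tends to infinity stays above the line $2d-1$ with probability tending to 1.

**(E4)** *Every interval of length $V$ contains a lasting offer.* An offer at time $\tau$ is *lasting* if the girl's position is at most $1/2$ and $\Pi$ has more than $2d-1$ points in $(\tau,\tau+d]$ for every $d\le\Lambda$.

To prove (E4), divide time into blocks of length $\Lambda+2$. Given the past, a good hit occurs in the first unit of a block with probability at least $1/2$. The pushed girl makes her offer at rate at least 1 and makes hits at rate at most $\Lambda$. So with probability $\Omega(1/\Lambda)$, she makes the offer within time $1/4$ and before any hit. The condition on $\Pi$ then holds with probability bounded below by an absolute constant, because its rate 8 exceeds 2.

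Each block therefore contains a lasting offer or reaches $T$ with conditional probability $\Omega(1/\Lambda)$. An interval of length $V$ contains $\Omega(\Lambda^3)$ blocks, which all fail with probability $e^{-\Omega(\Lambda^2)}$. A union bound proves (E4).

The rest of the argument is deterministic. Consider a period without rotations. Cuts do not change the loads of the girls who remain on the stack. Over time $d$, such a load changes by at least half the number of good hits minus $d$, and by at most the number of hits. With (E1), this gives the following.

**(L)** *Without rotations, a load never falls by more than $\Lambda$, and over any time $d\ge\Lambda$ it grows by at least $d$. A girl who makes a lasting offer keeps a positive load until the next rotation or until a cut takes her off the stack.*

**The stack stays small.** Let $\tau\le T$. If $\tau\le\sigma_1+3H$, the stack has at most $1+6\Lambda H$ girls by (E1).

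Otherwise, by (E2), one of the two open halves of $[\tau-3H,\tau]$ has no collision. By (E4), some girl $g$ makes a lasting offer in the first $2V$ units of that half. By (L) and Rule 1, a cut at or above $g$ follows within time $H$. Hence every girl on the stack at time $\tau$, except possibly $g$, was pushed after $\tau-3H$. Again there are at most $1+6\Lambda H<7\Lambda^7$ of them.

**The liar survives.** At time $\sigma_1$ we have $\Phi\ge1/2$. By (E3) and (E1), $\Phi$ stays positive until the first cut or rotation. After every cut, $\Phi>\Lambda$. By (L), it remains to show that $\Phi>\Lambda$ after every rotation.

Let a rotation occur at time $\tau$, at a collision with the partner of $g_i$. By (E2), the preceding $3H$ units of time lie after $\sigma_1$ and contain no collision. If they contain a cut, the last one is due to Rule 1, so $\Phi\ge H-\Lambda$ just before $\tau$. If they do not, (L) gives $\Phi\ge3H$.

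By (E4), some girl $g$ made a lasting offer in $[\tau-2V,\tau-V]$. By (E1), her load has stayed at most $1+4\Lambda V<H$, so no cut has been made at or above her. She is thus still an anchor, and by (L) her load is at least $V>\Lambda$.

Since Rule 2 made no cut, $g_i$ lies strictly above $g$. The rotation therefore takes a load of at most $1+4\Lambda V$ off the stack. Afterwards

$$\Phi\ge\Lambda^6-\Lambda-1-4\Lambda^5>\Lambda.$$

So $\ell$ is not removed by time $T$. ∎

### D. Almost every badly placed boy can gain

Let $R$ be the liar's honest rank. Let $R^*$ be the best true rank among the girls output by Algorithm 2.

**Theorem 4.** *There is an absolute constant $C$ such that, in random instances with $\nu=n$ and for every fixed integer $K\ge1$,*

$$\liminf_{n\to\infty}\Pr(R>K)\ge e^{-58\sqrt K}\qquad\text{and}\qquad\liminf_{n\to\infty}\Pr\big(R^*\le C\sqrt K\ \big|\ R>K\big)\ge1-e^{-\sqrt K}.$$

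*Proof.* Apply Lemma 4 to the honest run, with $\Gamma=1$, $\delta=1/(4\sqrt K)$ and $m=\lceil\delta n\rceil$. Then $\rho=e^{-56\sqrt K}$. Outside the exceptional event, every boy has been met by the $m$-th offer, so Step 1 is over.

With probability $1/2$, one of $\pi_{m+1},\dots,\pi_{2m}$ is a record. If the run ends before the first such record, then $N\le2m$. Otherwise he accepts that offer, and with conditional probability at least $\rho$ he is removed before any further offer. Hence $\Pr(N\le2m)\ge\rho/2-o(1)$. By (1),

$$\liminf_{n\to\infty}\Pr(R>K)\ge\tfrac12\rho\,(1-2\delta)^K\ge\tfrac12e^{-57\sqrt K}\ge e^{-58\sqrt K}.$$

The output of Algorithm 2 is independent of the true list. So Theorem 3 gives $\Pr(R^*>J)\le e^{-cJ}+o(1)$ for each fixed integer $J$. Take $C=60/c$ and $J=\lfloor C\sqrt K\rfloor$. This probability is then at most $e^{-59\sqrt K}+o(1)$. Dividing by $\Pr(R>K)$ proves the second claim. ∎

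## VII. CONCLUSION

For a single informed liar, deciding whether the farsighted matching can be manipulated is NP-complete. In the uniformly random markets studied here, one fixed demotion nevertheless succeeds with non-vanishing probability. When the sides are equal, a polynomial-time strategy w.h.p. makes a constant fraction of all girls attainable.

We have not determined the limiting fraction of boys who can gain. In particular, we do not know whether a liar in a balanced random market can obtain his first choice with probability tending to 1. Threats that are not expressed by a single list, and threats by several boys at once, also remain open.
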